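\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newcommand{\ntp}{\mathbf{P}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}_K}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Optimal growth of e-processes for online detection\\ of the Gumbel-max watermark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
E-processes allow a watermark in the output of a large language model to be tested while the text is being produced. Su, Wang and Zhao showed that suitable e-processes grow at some positive exponential rate if the next-token distributions are constant, or $m$-dependent and uniformly nondegenerate. For the pivotal statistics of the Gumbel-max watermark, we determine the optimal growth, including its second-order term. With $n$ tokens and a vocabulary of size $K$, the minimax loss of log-evidence caused by not knowing the alternative is
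\[
(1+o(1))\,\frac{(\log n)^2(\log n+3\log K)}{12\pi^2}
\]
whenever $\log K=n^{o(1)}$. A single admissible and unbiased e-process, free of tuning parameters, attains this loss at all text lengths. Under arbitrarily dependent next-token distributions, it grows exponentially whenever any e-process does. Its expected detection time is minimax to second order among all sequential tests based on these statistics.
\end{abstract}

\section{Introduction}

Text written by large language models (LLMs) is often read, and acted upon, before its generation has finished. A detector of such text should therefore be able to stop at any token. Watermarking makes detection a statistical problem: each token is drawn from a next-token prediction (NTP) distribution with the help of a secret pseudo-random vector, and a verifier who holds the key looks for dependence between the two \citep{aar,li25}. For the Gumbel-max watermark of \citet{aar}, token $t$ yields a pivotal statistic $Y_t$, which is uniform for human text and stochastically larger for watermarked text.

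\citet{SWZ} built online tests for this problem from e-processes. Their Theorem 2 identifies the admissible and unbiased e-processes as the products of predictable calibrators. Their power guarantees assert a positive exponential growth rate in two situations. In their Theorem 3, the NTP vectors are $m$-dependent with entries at most $1-\delta$, and the e-process is tuned to $\delta$. In their Theorem 4, the e-processes are adaptive, but the NTP vector is constant in time. They leave the optimal construction open.

Three questions thus arise. First, when is exponential growth possible? Second, how much evidence must be lost because the alternative is unknown? Third, how soon can a test stop? Related work answers none of them in full. \citet{luo} obtain positive growth for a one-pass detector, again under $m$-dependence and uniform nondegeneracy. \citet{ma} uses Bayes factors over low-dimensional families of NTP vectors, without a minimax guarantee. \citet{lat} gives nearly matching bounds on the number of tokens needed by fixed-sample tests. The strongest bounds on the loss that we know of are those of \citet{hore} for the class of monotone densities with values in a fixed compact subset of $(0,\infty)$: $O(n^{1/3})$ in expectation for iid data, and $O(\sqrt{n\log n})$ on well-separated sequences.

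We answer the three questions for tests based on the Gumbel-max statistics.
\begin{enumerate}
\item Our main result, Theorem \ref{th:main}, shows that the minimax loss is $(\log n)^2(\log n+3\log K)/(12\pi^2)$ up to a relative error of order $\log\log(nK)/\log n$. The upper bound holds on every sequence. The lower bound holds for iid data and, if $K\ge(\log n)^2$, already for a constant NTP vector.
\item The admissible and unbiased e-processes contain a much smaller class that is minimal complete for e-power (Theorem \ref{th:class}). The minimax loss of e-power is attained in this class.
\item With no condition on the dependence between NTP vectors, we give a necessary and sufficient condition for exponential growth, and an explicit bound on the rate (Theorem \ref{th:growth}).
\item At level $\alpha$, the minimax excess detection time, measured in units of information, is asymptotically $(\log\log(1/\alpha))^3/(12\pi^2)$ (Theorem \ref{th:time}). For one-parameter exponential families the corresponding term is $\frac12\log\log(1/\alpha)$ \citep{pollak}.
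\end{enumerate}

Several ingredients come from elsewhere. The density of $-\log Y_t$ is a Laplace transform, and \citet{GLW} showed that bounded Laplace transforms have $\varepsilon$-entropy of order $|\log\varepsilon|^3$; see also \citet{aur}. This suggests the order of our bound, but gives neither its constant nor a lower bound inside the Gumbel-max family. Approximation by Blaschke products with geometrically spaced zeros goes back to \citet{newman}, and the entropy of functions analytic in a strip to \citet{KT}. Our symmetrization step resembles the bound on shifted balls used for Gaussian priors \citep{vv}. Bounding a minimax loss by a mutual information is standard in universal coding \citep{dav}. Theorem \ref{th:class} applies the reverse information projection of \citet{LB}; \citet{GHK} project onto the null hypothesis, whereas we project onto the alternative.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:alt} describes the alternatives and the information bound. The e-processes are built in Section \ref{sec:e}, and their power is studied in Section \ref{sec:power}. Section \ref{sec:con} discusses limitations. All proofs are in the Appendix.

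\section{Preliminaries}\label{sec:pre}

\subsection{Problem setting and notation}

Let $K\ge2$ be the vocabulary size and $\Delta_K$ the simplex in $\R^K$. Given an NTP vector $\ntp\in\Delta_K$ and independent uniform variables $U_1,\dots,U_K$, the Gumbel-max watermark outputs the token $W$ that maximizes $(\log U_w)/P_w$. The statistic $Y=U_W$ then has density
\[
q_\ntp(y)=\sum_{w:P_w>0}y^{1/P_w-1},\qquad y\in(0,1);
\]
see \citet{li25}. Write $\delta(\ntp)=1-\max_wP_w$. If $\delta(\ntp)=0$, then $\ntp$ is called degenerate, and $q_\ntp=1$. The following assumption is in force throughout.

\begin{assumption}\label{as}
Under the null hypothesis $\p$, the statistics $Y_1,Y_2,\dots$ are iid uniform on $(0,1)$. An \emph{alternative} is any probability $\q$ for which there are a filtration $(\mathcal H_t)$, to which $(Y_t)$ is adapted, and $\mathcal H_{t-1}$-measurable vectors $\ntp_t\in\Delta_K$, such that $Y_t$ has conditional density $q_{\ntp_t}$ given $\mathcal H_{t-1}$.
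\end{assumption}

The vectors $\ntp_t$ may depend on the past in any way. A human edit that makes $Y_t$ uniform given the past is represented by a degenerate $\ntp_t$. As in Theorem 2 of \citet{SWZ}, the tester observes $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

For $n\ge n_K:=\max\{3,\log K\}$, put $L=\log n$, $\Lambda=\log(nK)$ and
\begin{equation}\label{eq:R}
R_n=\frac{L^2(L+3\log K)}{12\pi^2}=\frac1{4\pi^2}\int_0^\Lambda\min\{L,\Lambda-u\}^2\d u,\qquad \rho_n=L\Lambda\log\Lambda .
\end{equation}
Then $\rho_n/R_n=O((\log\Lambda)/L)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are universal, and $C$ may change from line to line. Monotonicity is meant in the weak sense, and $\log_+x=\log\max\{1,x\}$.

\subsection{E-processes and e-power}

An e-variable is a nonnegative statistic $E$ with $\E^\p[E]\le1$, and its \emph{e-power} against $\q$ is $\E^\q[\log E]$. An e-process is a nonnegative $(\mathcal F_t)$-adapted process $M$ with $M_0=1$ and $\E^\p[M_\tau]\le1$ for all finite stopping times $\tau$. Rejecting when $M$ reaches $1/\alpha$ gives a test of level $\alpha$.

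Every e-process for $\p$ is dominated by a nonnegative $\p$-martingale starting at $1$ \citep{RRLK}; one can take the martingale part of its Snell envelope. Hence
\begin{equation}\label{eq:dom}
M_t\le\prod_{s=1}^tf_s(Y_s)\quad\text{for all $t$, almost surely,}
\end{equation}
where $f_s$ is a probability density on $(0,1)$, jointly Borel in its argument and $(Y_1,\dots,Y_{s-1})$. Every alternative has density at most $K^t$ with respect to $\p$ on $\mathcal F_t$, so \eqref{eq:dom} also holds under every alternative.

\section{A formulation of the Gumbel-max alternatives}\label{sec:alt}

\subsection{Gumbel-max mixtures}

For a probability measure $\xi$ on $\Delta_K$, let $q_\xi=\int q_\ntp\,\xi(\mathrm d\ntp)$, and let $\G$ be the convex set of all such densities. It contains the constant $1$. If the $\ntp_t$ are iid with law $\xi$, then the $Y_t$ are iid with density $q=q_\xi$. We write $\E_q$ for the corresponding expectation, and $D(q)=\int_0^1q\log q$. A tester who knows $q$ can reach e-power $nD(q)$ with $n$ tokens, and no more.

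\begin{lemma}\label{lem:basic}
Let $q,q'\in\G$ and $\ntp\in\Delta_K$.
\begin{enumerate}[(i)]
\item The density $q$ is increasing and real analytic, $y^{K-1}\le q(y)\le K$, and $\int q'|\log q|\le2K$.
\item The density $h(x)=e^{-x}q(e^{-x})$ of $-\log Y$ is decreasing, and $h(x)\le\min\{Ke^{-x},e^{-x/2}/x\}$ for $x>0$. It extends analytically to $\operatorname{Re}\zeta>0$, where $|h(\zeta)|\le h(\operatorname{Re}\zeta)$.
\item $\int yq_\ntp(y)\d y\ge1/2+\delta(\ntp)/4$ and $\int q_\ntp(q_\ntp-1)\le K\delta(\ntp)$.
\end{enumerate}
\end{lemma}

\subsection{An information bound}

Draw $q$ from a prior $\Pi$ on $\G$, and then $Y_1,\dots,Y_n$ iid from $q$. Let $I_n(\Pi)$ be the mutual information between $q$ and $(Y_1,\dots,Y_n)$. On average over $\Pi$, every e-variable loses at least this much e-power.

\begin{proposition}\label{prop:info}
Let $n\ge n_K$.
\begin{enumerate}[(i)]
\item If $K\ge(\log n)^2$, some prior $\Pi$ on $\{q_\ntp:\delta(\ntp)>0\}$ satisfies $I_n(\Pi)\ge R_n-C\rho_n$.
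\item For all $q_0\in\G$ and $\epsilon\in(0,1]$, some prior $\Pi$ on $(1-\epsilon)q_0+\epsilon\G$ satisfies
\[I_n(\Pi)\ge R_n-C\rho_n-L\Lambda\log(K/\epsilon).\]
\end{enumerate}
\end{proposition}

The proof compares the volume of a set of attainable moment vectors with the volume of their sampling error. Both are governed by Cauchy determinants, through the function
\begin{equation}\label{eq:kappa}
\kappa(u)=-\log|\tanh(u/2)|=2\sum_{k\ge1\text{ odd}}\frac{e^{-k|u|}}k,\qquad\int_0^\infty\kappa(u)\d u=\frac{\pi^2}4 .
\end{equation}
The same function controls the construction in Section \ref{sec:mix}, which is why the two bounds match.

\section{E-processes for the Gumbel-max watermark}\label{sec:e}

\subsection{A minimal complete class}

We call $M$ a \emph{Gumbel e-process} if $M_t=\prod_{s\le t}q_{\xi_s}(Y_s)$, where each $\xi_s$ is a Borel function of $Y_1,\dots,Y_{s-1}$. For $q\in\G$, the map $p\mapsto q(1-p)$ is a decreasing density, that is, a calibrator. Gumbel e-processes therefore belong to the admissible and unbiased class of \citet[Theorem 2]{SWZ}.

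Admissibility in that theorem refers to pointwise domination, which ignores the alternative. We call $M$ \emph{power-admissible} if no e-process has at least the e-power of $M$ at all times and against all alternatives, with strict inequality in at least one case.

\begin{theorem}\label{th:class}
Let $M$ be an e-process.
\begin{enumerate}[(i)]
\item There is a Gumbel e-process $M'$ such that, under every alternative $\q$, the ratio $M/M'$ is dominated by a nonnegative supermartingale starting at $1$. In particular,
\[
\E^\q[\log M'_t]\ge\E^\q[\log M_t]\ \text{ for all $t$},\qquad\q\Big(\sup_t\log\frac{M_t}{M'_t}\ge v\Big)\le e^{-v}\ \text{ for all $v>0$}.
\]
\item $M$ is power-admissible if and only if it is almost surely equal to a Gumbel e-process.
\end{enumerate}
\end{theorem}

Three e-processes of \citet{SWZ} fall outside this class and can thus be improved uniformly. Their online Grenander e-process uses nonconstant step functions, which are not analytic. Their weight-adaptive e-process with calibrator $-\log$ and their average e-process are unbounded at $t=2$.

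\subsection{The mixture e-process}\label{sec:mix}

We first fix a horizon $N\ge\max\{64,\log K\}$ and evaluate $L$ and $\Lambda$ at $n=N$. Thus $L\ge4$ and $\log\Lambda\le2L$. Put $\gamma=1-1/L$, and change coordinates by $u(y)=\gamma^{-1}\log(-\log y)$. If $Y$ has density $q\in\G$, then $u(Y)$ has density
\[
g_q(u)=\gamma e^{\gamma u}h(e^{\gamma u}),\qquad\text{and}\qquad q(y)=\frac{g_q(u(y))}{g_1(u(y))}.
\]
Write $G=Ng_q$. Define the window $I=[j_-,j_+)$, where $j_-=-\lceil\Lambda/\gamma\rceil$ and $j_+=\lceil\gamma^{-1}\log(2L)\rceil$. Its length is $|I|=O(\Lambda)$. Let $\eta(u)=e^{\Lambda+\gamma u}$ for $u<j_-$, and $\eta(u)=N\exp(-e^{\gamma u}/2)$ for $u\ge j_+$. By Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:tail}
G\le\eta\le1\ \text{ on }\R\setminus I,\qquad\int_{\R\setminus I}\eta\le\frac1\gamma+\frac1{\gamma L}\le2 .
\end{equation}
The \emph{profile} of $q$ is the step function $b$ whose value on $[j,j+1)$, $j\in\Z$, is
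\[
b_j=\Big\lceil\max_{[j,j+1]}\log_+G\Big\rceil .
\]
It vanishes off $I$ and is at most $L+1$. The set $\mathcal B$ of all profiles thus has at most $(L+2)^{|I|}$ elements. The next lemma is the main analytic step; its proof gives the functions $\phi_k$ explicitly.

\begin{lemma}\label{lem:basis}
For each $b\in\mathcal B$, there are $d=O(L\Lambda)$ bounded continuous functions $\phi_1,\dots,\phi_d$ on $I$, depending only on $(N,K,b)$, with the following properties.
\begin{enumerate}[(i)]
\item For each $q\in\G$ with profile $b$, some $c\in[-1,1]^d$ satisfies $|G-\sum_kc_k\phi_k|\le1$ on $I$.
\item The numbers $A_k=\max\{1,\sup_{u\in I}|\phi_k(u)|e^{-b(u+1)/2}\}$ satisfy $\sum_k\log A_k\le R_N+C\rho_N$.
\end{enumerate}
\end{lemma}

For $\theta\in[-2,2]^d$, let $H_{b,\theta}$ equal $(2+\sum_k\theta_k\phi_k)_+$ on $I$ and $\eta$ off $I$, and let $p_{b,\theta}=H_{b,\theta}/\int_\R H_{b,\theta}$. Define
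\begin{equation}\label{eq:MN}
M^{(N)}_t=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}4^{-d}\int_{[-2,2]^d}\prod_{s=1}^t\frac{p_{b,\theta}(u(Y_s))}{g_1(u(Y_s))}\d\theta ,
\end{equation}
where $d$ depends on $b$. As a mixture of likelihood ratios, this is an e-process.

To remove the horizon, let $N_1$ be the least power of two with $N_1\ge\max\{64,\log K\}$. The \emph{mixture e-process} is
\[
\widehat M=\sum_{i\ge0}2^{-i-1}M^{(2^iN_1)} .
\]
The \emph{projected e-process} $M^*$ is the Gumbel e-process obtained from $\widehat M$ by Theorem \ref{th:class}(i). Both depend only on $K$.

\section{Theoretical power guarantees}\label{sec:power}

We begin with the main result.

\begin{theorem}\label{th:main}
There is a universal constant $C$ such that the following hold for all $K\ge2$ and $n\ge n_K$.
\begin{enumerate}[(i)]
\item For all $t\le n$ and all values of $Y_1,\dots,Y_t$ in $(0,1)$,
\[
\log\widehat M_t\ge\sup_{q\in\G}\sum_{s=1}^t\log q(Y_s)-R_n-C\rho_n .
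\]
\item For all $q\in\G$, we have $nD(q)-\E_q[\log M^*_n]\le R_n+C\rho_n$.
\item Every $\mathcal F_n$-measurable e-variable $E$ satisfies
\[
\sup_{q\in\G}\big\{nD(q)-\E_q[\log E]\big\}\ge R_n-C\rho_n .
\]
If $K\ge(\log n)^2$, the supremum may be restricted to $q=q_\ntp$ with $\ntp$ nondegenerate.
\end{enumerate}
\end{theorem}

When $\log K=n^{o(1)}$, the minimax loss is therefore $(1+o(1))R_n$, whether it is measured on individual sequences or in expectation, and whether or not $n$ is known in advance. For fixed $K$, it is asymptotic to $(\log n)^3/(12\pi^2)$.

The last assertion in (iii) concerns the constant-NTP setting of \citet[Theorem 4]{SWZ}. Its condition holds, for example, for $K\ge1000$ and $n\le10^{13}$. Some such condition is to be expected, because for fixed $K$ the family $\{q_\ntp\}$ is finite-dimensional.

We next allow arbitrary NTP sequences. Let
\[
\bar q_n=\frac1n\sum_{t=1}^nq_{\ntp_t},\qquad\bar\delta_n=\frac1n\sum_{t=1}^n\delta(\ntp_t).
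\]

\begin{theorem}\label{th:growth}
Fix $K$ and any alternative $\q$. Then $D(\bar q_n)\ge\bar\delta_n^2/8$, and
\[
\liminf_{n\to\infty}\Big\{\frac1n\log M^*_n-D(\bar q_n)\Big\}\ge0\quad\text{almost surely.}
\]
Conversely, every e-process $M$ satisfies $n^{-1}\log M_n\le K\bar\delta_n+o(1)$ almost surely. Hence, up to null sets, $\liminf_nn^{-1}\log M_n^*>0$ on the event $\{\liminf_n\bar\delta_n>0\}$, and $\liminf_nn^{-1}\log M_n\le0$ on its complement.
\end{theorem}

To compare with \citet[Theorem 3]{SWZ}, suppose that $\delta(\ntp_t)\ge\delta$ for all $t$, where $\delta\in(0,1/2]$. Let $q^*=q_{(1-\delta,\delta,0,\dots,0)}$. By their Lemma 1, each $q_{\ntp_t}$ is stochastically larger than $q^*$, and so $D(\bar q_n)\ge\int\bar q_n\log q^*\ge D(q^*)$. Thus $M^*$ grows at rate at least $D(q^*)$, without $m$-dependence and without knowledge of $\delta$. No larger rate can be guaranteed, since the data may be iid from $q^*$.

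Finally, we compare the test $\tau^*_\alpha=\inf\{t:M_t^*\ge1/\alpha\}$ with all tests of the same level. Let $\mathcal T_\alpha$ be the set of $(\mathcal F_t)$-stopping times $\tau$ with $\p(\tau<\infty)\le\alpha$.

\begin{theorem}\label{th:time}
Fix $K$, $q_0\in\G\setminus\{1\}$ and $\epsilon\in(0,1)$, and put $\mathcal N=(1-\epsilon)q_0+\epsilon\G$. As $\ell=\log(1/\alpha)\to\infty$, both
\[
\inf_{\tau\in\mathcal T_\alpha}\sup_{q\in\mathcal N}D(q)\E_q[\tau]\qquad\text{and}\qquad\sup_{q\in\mathcal N}D(q)\E_q[\tau^*_\alpha]
\]
are equal to
\[
\ell+\frac{(\log\ell)^3}{12\pi^2}+O\big((\log\ell)^2\log\log\ell\big),
\]
where the implied constant depends on $(K,q_0,\epsilon)$.
\end{theorem}

Since $\tau_\alpha^*$ does not depend on $q_0$ or $\epsilon$, it is second-order minimax on all these neighborhoods at once.

\section{Conclusion}\label{sec:con}

For the Gumbel-max statistics, ignorance of the alternative costs a polylogarithmic amount of evidence, and Theorem \ref{th:main} gives this cost with its exact leading constant. The e-process that attains it needs no dependence assumption and stops at a second-order optimal time.

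Our analysis has limits. It is specific to the Gumbel-max watermark, and the lower bounds do not cover detectors that use more than the pivotal statistics. The construction is theoretical: we have not optimized $C$, studied its computation, or run experiments, and the remainder may dominate for short texts. A fast algorithm with the same constant, and the true order of the remainder, are natural next questions.

\newpage
\begin{center}{\bf\large Appendix: Proofs}\end{center}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We have $h(x)=\int\sum_{w:P_w>0}e^{-x/P_w}\,\xi(\mathrm d\ntp)$. Since $te^{-t}\le e^{-t/2}$, we also have $xe^{-x/P_w}\le P_we^{-x/2}$. This gives (ii) and the analyticity of $q$.

Each term of $q_\ntp$ is increasing and at most $1$, and the term with the largest $P_w$ is at least $y^{K-1}$. As $q'$ is increasing, $\int q'(y)|\log y|\d y\le1$. Hence $\int q'|\log q|\le\log K+K-1$, proving (i).

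For (iii),
\[
\int yq_\ntp(y)\d y-\frac12=\sum_w\frac{P_w(1-P_w)}{2(1+P_w)}\ge\frac{\delta(\ntp)}4 .
\]
With $p=\max_wP_w$, we also have $\int q_\ntp(q_\ntp-1)\le K\int(q_\ntp-1)_+=K\int(1-q_\ntp)_+\le K\int(1-y^{1/p-1})\d y=K\delta(\ntp)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:info}]
We may assume $L\ge C_0\log\Lambda$ for a large universal $C_0$, since otherwise $R_n=O(\rho_n)$ and $I_n\ge0$ suffices. In particular, $L$ is large.

\emph{Step 1: choice of moments.} Let $\mu(u)=(\min\{L,\Lambda-u\})_+$ and $j_0=\lceil4\log\Lambda\rceil$. For each integer $j\ge j_0$, put $k_j=\lfloor\mu(j)/\pi^2\rfloor$ and take the points $j+i/k_j$, $0\le i<k_j$. List all these points as $u_1<\dots<u_d$, and set
\[
a_i=e^{u_i},\qquad\omega_i=\min\{1,K/a_i\},\qquad T=\prod_{i<i'}\tanh\frac{u_{i'}-u_i}2 .
\]
Then $1\le d\le L\Lambda/\pi^2$, $a_i\ge\Lambda^4\ge\max\{5,4d\}$, and $u_{i+1}-u_i\ge1/L$.

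The sequence $(k_j)$ is decreasing. So if $u_i\in[j,j+1)$, all gaps to the right of $u_i$ are at least $1/k_j$, and \eqref{eq:kappa} gives $\sum_{i'>i}\kappa(u_{i'}-u_i)\le\sum_{m\ge1}\kappa(m/k_j)\le\pi^2k_j/4$. Moreover, $\log(n\omega_i)\ge\mu(j)-1$. Therefore,
\begin{align}
\frac12\sum_i\log(n\omega_i)+\log T&\ge\sum_{j\ge j_0}\Big(\frac{k_j\mu(j)}2-\frac{\pi^2k_j^2}4\Big)-\frac d2\notag\\
&\ge\sum_{j\ge j_0}\frac{\mu(j)^2}{4\pi^2}-O(L\Lambda)\ge R_n-C\rho_n.\label{eq:energy}
\end{align}
The last step uses \eqref{eq:R}, the monotonicity of $\mu$, and $j_0L^2=O(\rho_n)$.

\emph{Step 2: the sampling error.} For $q\in\G$, let $\Gamma(q)$ be the positive definite matrix with entries $\int y^{a_i+a_j}q(y)\d y$. We claim that
\begin{equation}\label{eq:gram}
\det\Gamma(q)\le d^{2d}\,T^2\prod_k\omega_k .
\end{equation}
The determinant is the product over $k$ of the squared distances, in $L^2(h(x)\d x)$, from $e^{-a_kx}$ to the span of $\{e^{-a_ix}:i<k\}$. Put $\beta_k(\zeta)=\prod_{i<k}(\zeta-a_i)/(\zeta+a_i)$. By partial fractions, $\beta_k(\zeta)/(\zeta+a_k)$ is the Laplace transform of a linear combination $\chi_k$ of $e^{-a_1x},\dots,e^{-a_kx}$. The coefficient of $e^{-a_kx}$ is $\beta_k(-a_k)=\prod_{i<k}\coth((u_k-u_i)/2)$. Hence
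\[
\det\Gamma(q)\le T^2\prod_k\int_0^\infty\chi_k^2h .
\]
Each factor of $\beta_k$ has modulus $1$ on the imaginary axis. Plancherel's identity and $h\le K$ give $\int\chi_k^2h\le K/(2a_k)$. Furthermore,
\[
|\beta_k(\ii y)-1|\le\sum_{i<k}\frac{2a_i}{|\ii y+a_i|}\le\frac{2(k-1)a_k}{|\ii y+a_k|}.
\]
By Fourier inversion, for $x>0$,
\[
|\chi_k(x)-e^{-a_kx}|\le\frac1{2\pi}\int_\R\frac{2(k-1)a_k}{y^2+a_k^2}\d y=k-1 .
\]
Thus also $\int\chi_k^2h\le d^2$. The two bounds give $\int\chi_k^2h\le d^2\omega_k$, and \eqref{eq:gram} follows.

\emph{Step 3: reduction to a volume.} Let $\vartheta_i=\int y^{a_i}q(y)\d y$ and $\hat\vartheta_i=n^{-1}\sum_{t\le n}Y_t^{a_i}$. Suppose that under $\Pi$ the vector $\vartheta\in\R^d$ has a density $\nu$ bounded by $1/V$. Let $\Gamma=\Gamma(\bar q)$, where $\bar q\in\G$ is the prior mean, and let $\varphi$ be the $N(0,\Gamma/n)$ density.

The second-moment matrix of $\vartheta-\hat\vartheta$ is at most $\Gamma/n$ in the positive semidefinite order. The variable $\varphi(\vartheta-\hat\vartheta)/\nu(\vartheta)$ has mean at most $1$ if $q$ and the data are drawn independently from their marginal laws. The variational inequality for relative entropy therefore gives
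\[
I_n(\Pi)\ge\E\Big[\log\frac{\varphi(\vartheta-\hat\vartheta)}{\nu(\vartheta)}\Big]\ge\log V-\frac12\log\det\frac{2\pi e\,\Gamma}n .
\]
Together with \eqref{eq:energy} and \eqref{eq:gram}, this shows, for $B\ge1$, that
\begin{equation}\label{eq:vol}
V\ge B^{-d}\,T^2\prod_j\omega_j\quad\Longrightarrow\quad I_n(\Pi)\ge R_n-C\rho_n-d\log B .
\end{equation}

\emph{Step 4: proof of (i).} Since $K\ge L^2$ and $\log K\le\sqrt K$, we have $d\le(L^2+L\log K)/\pi^2\le K/4$. For $1\le j\le d$, put
\[
m_j=\Big\lfloor\frac{\min\{K,a_j\}}{4d}\Big\rfloor\ge1,\qquad J_j=\Big[\frac{e^{-\varepsilon}}{a_j},\frac1{a_j}\Big],\qquad\text{where }\varepsilon=\frac1{2dL}.
\]
Draw $p_j$ uniformly from $J_j$, independently over $j$. Let $\ntp$ have $m_j$ entries equal to $p_j$ for each $j$, one entry equal to $p_0=1-\sum_{j\ge1}m_jp_j$, and zeros elsewhere. This is possible because $\sum_{j\ge1}m_j\le K/4$ and $p_0\in J_0:=[3/4,1]$. With $m_0=1$, $a_0=0$ and $\vartheta_0=1$,
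\[
\vartheta_i=\sum_{j=0}^d\frac{m_jp_j}{1+a_ip_j},\qquad0\le i\le d .
\]
For $x\in\prod_{j=0}^dJ_j$, let $\mathcal D(x)=\det[(1+a_ix_j)^{-2}]_{i,j=0}^d$ and $S=[(1+a_ix_j)^{-1}]_{i,j=0}^d$. The identities of \citet{borch} and Cauchy state that
\[
\mathcal D(x)=\det S\cdot\operatorname{per}S,\qquad\det S=\prod_iS_{ii}\prod_{i<j}\frac{(a_j-a_i)(x_i-x_j)}{(1+a_ix_j)(1+a_jx_i)},
\]
where $\operatorname{per}$ is the permanent. Here $\operatorname{per}S\ge\prod_iS_{ii}\ge2^{-d}$. A factor with $i=0$ equals $(x_0-x_j)/(x_0+1/a_j)\ge1/3$. For $1\le i<j$, put $\Delta=u_j-u_i$. The corresponding factor is
\[
\frac{(1-e^{-\Delta})(1-x_j/x_i)}{(1+a_ix_j)(1+1/(a_jx_i))}\ge\tanh\frac\Delta2\,\tanh\frac{\Delta-\varepsilon}2\ge\Big(1-\frac1{2d}\Big)\tanh^2\frac\Delta2,
\]
by concavity of $\tanh$ on $[0,\infty)$. Consequently, $\mathcal D(x)\ge24^{-d}T^2$.

The map $(p_1,\dots,p_d)\mapsto\vartheta$ is injective. Indeed, if $p$ and $p'$ have the same image, then
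\[
\sum_{j=0}^dm_j(p_j-p_j')\int_0^1\big(1+a_i(p_j'+t(p_j-p'_j))\big)^{-2}\d t=0,\qquad0\le i\le d.
\]
By multilinearity in the columns, the determinant of the matrix of integrals is an average of values of $\mathcal D$. It is positive, so $p=p'$.

The Jacobian matrix of the map has entries $m_j\{(1+a_ip_j)^{-2}-(1+a_ip_0)^{-2}\}$, $1\le i,j\le d$. Subtracting column $0$ from the other columns in $\mathcal D(p)$ shows that the Jacobian determinant is $\mathcal D(p)\prod_jm_j$. We can thus take $V=24^{-d}T^2\prod_{j\ge1}m_j|J_j|$. Since $m_j|J_j|\ge\varepsilon\omega_j/(16d)$, \eqref{eq:vol} applies with $\log B=O(\log\Lambda)$, and (i) follows.

\emph{Step 5: proof of (ii).} Let $\sigma_j=a_j^2/(1+a_j)\ge4$, and choose $\ntp^{(j)}=(p_j,1-p_j,0,\dots,0)$ with $p_j(1-p_j)=1/\sigma_j$. Draw $v$ uniformly from $[0,1/d]^d$, and set
\[
q=(1-\epsilon)q_0+\epsilon\Big(1+\sum_jv_j(q_{\ntp^{(j)}}-1)\Big)\in(1-\epsilon)q_0+\epsilon\G .
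\]
Then $\vartheta$ is affine in $v$, with
\[
\frac{\partial\vartheta_i}{\partial v_j}=\epsilon\Big(\frac{p_j}{1+a_ip_j}+\frac{1-p_j}{1+a_i(1-p_j)}-\frac1{1+a_i}\Big)=\epsilon\,\frac{a_i(2+a_i)}{(1+a_i)^2}\,\frac1{\sigma_i+\sigma_j}.
\]
We have $\sigma_j\le a_j$, and $\sigma_j/\sigma_i\ge a_j/a_i$ for $i<j$. Cauchy's identity therefore gives
\[
\det\Big[\frac1{\sigma_i+\sigma_j}\Big]=\prod_j\frac1{2\sigma_j}\prod_{i<j}\Big(\frac{\sigma_j-\sigma_i}{\sigma_j+\sigma_i}\Big)^2\ge T^2\prod_j\frac1{2a_j}\ge T^2\prod_j\frac{\omega_j}{2K}.
\]
As $a_i(2+a_i)/(1+a_i)^2\ge1/2$, \eqref{eq:vol} applies with $B=4dK/\epsilon$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
Let $f$ be a density on $(0,1)$. For fixed $y$, the map $\ntp\mapsto q_\ntp(y)$ is continuous and bounded by $K$. By Fatou's lemma, $\xi\mapsto\int f\log q_\xi$ is upper semicontinuous on the weakly compact set of probability measures on $\Delta_K$. It therefore attains its maximum, at a density $q^f$, and the maximum lies in $[0,\log K]$.

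For $q\in\G$ and $\lambda\in(0,1/2]$, convexity of $\G$ gives
\[
\int f\,\frac{\log(1+\lambda(q/q^f-1))}\lambda\le0 .
\]
The fraction is at least $-2\log2$ and increases to $q/q^f-1$ as $\lambda\downarrow0$. Monotone convergence yields the inequality of \citet{LB}:
\begin{equation}\label{eq:ripr}
\int\frac{fq}{q^f}\le1\qquad\text{for all }q\in\G .
\end{equation}

Take $f_s$ from \eqref{eq:dom}. A real Borel function on the product of a Polish space and a compact metric space, upper semicontinuous in the second variable, has a Borel selection of maximizers in that variable \citep{BP}. Applied to $\exp(\int f_s\log q_\xi)$, this makes $M'_t=\prod_{s\le t}q^{f_s}(Y_s)$ a Gumbel e-process. By \eqref{eq:ripr} with $q=q_{\ntp_s}$, the process $\prod_{s\le t}f_s(Y_s)/q^{f_s}(Y_s)$ is an $(\mathcal H_t)$-supermartingale under every alternative, and it dominates $M/M'$. By Lemma \ref{lem:basic}(i), $\log M_t'$ is integrable. Jensen's and Ville's inequalities complete the proof of (i).

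For (ii), let $M'$ be any Gumbel e-process. It is the likelihood ratio process of the alternative $\q'$ that draws $\ntp_t$ from $\xi_t$, and $\q'$ is equivalent to $\p$ on each $\mathcal F_t$. Every e-process $M''$ satisfies $\E^{\q'}[M''_t/M'_t]\le1$. By strict concavity of the logarithm,
\[
\E^{\q'}[\log M''_t]\ge\E^{\q'}[\log M'_t]\quad\Longrightarrow\quad M''_t=M'_t\ \text{ almost surely.}
\]
Hence $M'$ is power-admissible. Conversely, a power-admissible $M$ has the same e-power as the process $M'$ from (i), at all times and against all alternatives. The implication above then gives $M=M'$.
\end{proof}

The proof of Lemma \ref{lem:basis} uses the binary van der Corput sequence $v_0,v_1,\dots$, defined by $v_i=\sum_ke_k2^{-k-1}$ when $i=\sum_ke_k2^k$ with $e_k\in\{0,1\}$.

\begin{lemma}\label{lem:lattice}
For all $u\in\R$ and integers $m\ge0$,
\[
\sum_{i<m}\sum_{j\in\Z}\kappa(u-j-v_i)\ge\frac{\pi^2m}2-C\log(m+1).
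\]
\end{lemma}

\begin{proof}
Split $\{0,\dots,m-1\}$ into consecutive blocks whose sizes are the powers of two in the binary expansion of $m$, largest first. There are at most $\log_2(m+1)$ blocks. For a block of size $1/\Delta$, the points $j+v_i$ form a translate of $\Delta\Z$. It suffices to show that the sum of $\kappa$ over any such translate is at least $\pi^2/(2\Delta)-C$.

If the translate contains $0$, the sum is infinite. Otherwise, let $t$ and $-(\Delta-t)$ be its points adjacent to $0$. The function $\kappa$ is convex on $(0,\infty)$, and $\kappa(u)=\log(1/u)+O(1)$ on $(0,1]$. The trapezoid inequality gives
\begin{align*}
\sum_{k\ge0}\kappa(t+k\Delta)&\ge\frac{\kappa(t)}2+\frac1\Delta\int_t^\infty\kappa=\frac{\pi^2}{4\Delta}+\frac{\kappa(t)}2-\frac1\Delta\int_0^t\kappa\\
&\ge\frac{\pi^2}{4\Delta}+\Big(\frac12-\frac t\Delta\Big)\log\frac1\Delta-C .
\end{align*}
When we add the same bound with $\Delta-t$ in place of $t$, the logarithms cancel.
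\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:basis}]
Let $q\in\G$ have profile $b$, and put $\lambda(u)=(\min\{L,\Lambda+\gamma u\})_+$. This function is increasing and $1$-Lipschitz. By Lemma \ref{lem:basic}(ii), $\log_+G\le\lambda$, and $G(u+t)\le e^tG(u)$ for $t\ge0$. It follows that
\begin{equation}\label{eq:profile}
G(u)\le e^{b(u)},\qquad b(u+1)\le\log_+G(u)+3\le\lambda(u)+3,\qquad b_{j+1}\le b_j+1 .
\end{equation}
Since $b$ vanishes off $I$, the last inequality implies $\sum_j|b_{j+1}-b_j|\le2|I|$.

\emph{Step 1: a weight adapted to the profile.} Let $r=\lceil\gamma^{-1}\log L\rceil$. For $|y|\le\pi/2$, we have $\cos(\gamma y)\ge\sin(\pi/(2L))\ge1/L\ge e^{-\gamma r}$. By Lemma \ref{lem:basic}(ii), $G$ is analytic near the closed strip $|\operatorname{Im}z|\le\pi/2$, and there
\begin{equation}\label{eq:strip}
|G(u+\ii y)|\le e^{\gamma r}G(u-r)\le3L\,G(u-r).
\end{equation}
On the open strip, define the analytic function
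\[
\Omega(z)=\exp\Big(\frac1\pi\int_\R\frac{b(v-r)}{\cosh(z-v)}\d v\Big).
\]
The kernel $\pi^{-1}\operatorname{Re}(1/\cosh(u+\ii y))=\pi^{-1}\cosh u\cos y/(\sinh^2u+\cos^2y)$ is the sum of the Poisson kernels of the two edges of the strip. Hence $1\le|\Omega|\le e^{L+1}$, and $|\Omega|$ has boundary value $e^{b(u-r)}$ at $u\pm\ii\pi/2$ for $u\notin\Z$. Also, $\Omega>0$ on $\R$.

Let $\Phi(\zeta)=\zeta^{-1/2}(G/\Omega)(\log\zeta)$ for $\operatorname{Re}\zeta>0$. Since $|\Phi(\zeta)|\le NK|\zeta|^{\gamma-1/2}\exp(-|\zeta|^\gamma/L)$, it belongs to the Hardy space $H^2$ of the right half-plane. By \eqref{eq:strip}, \eqref{eq:profile} and \eqref{eq:tail},
\[
\|\Phi\|^2:=\frac1{2\pi}\int_\R|\Phi(\ii y)|^2\d y\le\frac{9L^2}\pi\int_\R(Ge^{-b})^2\le A^2,\qquad\text{where }A=2L\sqrt{|I|+2}.
\]
Note that $\log A=O(\log\Lambda)$.

\emph{Step 2: the Takenaka--Malmquist expansion.} For real nodes $z_1,\dots,z_d$, with repetitions allowed, define
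\[
B_k(u)=\prod_{i\le k}\tanh\frac{u-z_i}2,\qquad\phi_k(u)=\frac{A\,\Omega(u)B_{k-1}(u)}{\sqrt2\cosh((u-z_k)/2)} .
\]
Put $\zeta_k=e^{z_k}$. The reproducing kernel of $H^2$ at $\zeta_k$ is $1/(\zeta+\zeta_k)$, and its squared norm is $1/(2\zeta_k)$. Starting from $\Phi_0=\Phi$ and projecting onto these kernels in turn, we can write
\[
\Phi_{k-1}(\zeta)=Ac_k\frac{\sqrt{2\zeta_k}}{\zeta+\zeta_k}+\frac{\zeta-\zeta_k}{\zeta+\zeta_k}\Phi_k(\zeta),\qquad\|\Phi_{k-1}\|^2=A^2c_k^2+\|\Phi_k\|^2,
\]
with $\Phi_k\in H^2$ and $Ac_k=\sqrt{2\zeta_k}\,\Phi_{k-1}(\zeta_k)$. The $c_k$ are real because each $\Phi_k$ is real on $(0,\infty)$. Thus $c\in[-1,1]^d$, and $\sqrt\zeta\,|\Phi_d(\zeta)|\le A$ for $\zeta>0$. Taking $\zeta=e^u$ and multiplying by $\sqrt\zeta\,\Omega(u)$, we obtain
\begin{equation}\label{eq:rem}
\Big|G(u)-\sum_{k=1}^dc_k\phi_k(u)\Big|\le A\,\Omega(u)|B_d(u)|,\qquad u\in\R .
\end{equation}

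\emph{Step 3: initial nodes.} These compensate for sudden drops of the profile. For each integer $j\in I$, take $m_j$ copies of the node $j+1/2$, where
\[
m_j=\Big\lceil\sup_{u\in[j,j+1)}(\log\Omega(u)-b_{j+1})_+\Big\rceil\le1+C\sum_{i\in\Z}e^{-|i|}\,|b_{j+i-r}-b_{j+1}| .
\]
The inequality holds because $1/(\pi\cosh u)$ integrates to $1$ and is at most $e^{-|u|}$. The total number of these nodes is
\[
d_0\le|I|+C\sum_{i\in\Z}e^{-|i|}\,|i-r-1|\sum_j|b_{j+1}-b_j|=O(\Lambda\log\Lambda).
\]
Since $\tanh(1/4)\le1/e$, we have $\Omega(u)|B_{d_0}(u)|\le e^{b(u+1)}$ for $u\in I$.

\emph{Step 4: layers of nodes.} Let $r'=\lceil\log\Lambda\rceil$ and $J=\Z\cap[j_--r',j_++r')$. After the initial nodes, append layers $m=0,1,\dots,m^*-1$ in this order. Layer $m$ consists of the nodes $j+v_m$, $j\in J$.

For $u\in I$, the terms with $j\notin J$ in Lemma \ref{lem:lattice} contribute at most $2\sum_{i\ge r'}\kappa(i)\le10/\Lambda$ per layer, because $\kappa(i)\le3e^{-i}$ for $i\ge1$. Hence, if $z_1,\dots,z_k$ include the initial nodes and the first $m$ layers,
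\begin{equation}\label{eq:layers}
\Omega(u)|B_k(u)|\le(m+1)^C\exp\Big(b(u+1)-\frac{\pi^2m}2+\frac{10m}\Lambda\Big),\qquad u\in I .
\end{equation}
We have $\pi^2/2-10/\Lambda\ge2$, $b\le L+1$ and $\log A=O(L)$. So we may take $m^*=\lceil C_1L\rceil$, with $C_1$ universal, such that the right side of \eqref{eq:rem} is at most $1$ on $I$. This proves (i), with $d=d_0+m^*|J|=O(L\Lambda)$. The nodes and $\Omega$ depend on $q$ only through $b$.

\emph{Step 5: proof of (ii).} An initial node has $\log A_k\le\log A+L+1$, so these nodes contribute $O(\rho_N)$ in total. Now let $z_k=j+v_m$ be in layer $m$. By \eqref{eq:profile}, $b(u+1)\le\lambda(j)+|u-z_k|+4$. Also, $\cosh((u-z_k)/2)\ge e^{|u-z_k|/2}/2$. Applying \eqref{eq:layers} to $B_{k-1}$ gives
\[
\log A_k\le\tfrac12\big(\lambda(j)-\pi^2m\big)_++C\log\Lambda .
\]
Summing over $m$ and $j$,
\[
\sum_k\log A_k\le\sum_{j\in J}\Big(\frac{\lambda(j)^2}{4\pi^2}+\frac{\lambda(j)}2\Big)+O(\rho_N).
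\]
The set $J$ has $O(\Lambda)$ elements, of which $O(\log\Lambda)$ are nonnegative. As $\lambda$ is increasing and at most $L$, the right side is at most
\[
\frac1{4\pi^2}\int_{-\infty}^0\lambda(u)^2\d u+O(\rho_N)=\frac{R_N}\gamma+O(\rho_N)=R_N+O(\rho_N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a horizon $N$ and $q\in\G$. Let $b$ be the profile of $q$, and take $c$ from Lemma \ref{lem:basis}. Consider the symmetric box
\[
\mathcal X=\{x\in\R^d:|x_k|\le1/(5dA_k)\text{ for all }k\},
\]
so that $c+\mathcal X\subseteq[-2,2]^d$. Fix $x\in\mathcal X$, and on $I$ write $\bar H=2+\sum_kc_k\phi_k$ and $\psi=\sum_kx_k\phi_k$. By Lemma \ref{lem:basis} and \eqref{eq:profile},
\[
G+1\le\bar H\le G+3,\qquad\psi(u)^2\le e^{b(u+1)}/25\le G(u)+1 .
\]
In particular $|\psi|\le\bar H$, so $H_{b,c\pm x}=\bar H\pm\psi$ on $I$. There,
\[
H_{b,c+x}H_{b,c-x}=\bar H^2-\psi^2\ge(G+1)^2-(G+1)\ge G^2 .
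\]
By \eqref{eq:tail}, the product is at least $G^2$ off $I$ as well. The integrals of $H_{b,c+x}$ and $H_{b,c-x}$ have arithmetic mean, and hence geometric mean, at most $N+3|I|+2$. Thus
\[
\sqrt{p_{b,c+x}\,p_{b,c-x}}\ge\frac{g_q}{1+(3|I|+2)/N}\quad\text{on }\R.
\]
For $t\le N$ and any $u_1,\dots,u_t\in\R$, it follows that
\[
\frac12\Big(\prod_{s\le t}p_{b,c+x}(u_s)+\prod_{s\le t}p_{b,c-x}(u_s)\Big)\ge e^{-3|I|-2}\prod_{s\le t}g_q(u_s).
\]
Integrate over $x\in\mathcal X$, and keep only this part of the mixture \eqref{eq:MN}. By the symmetry of $\mathcal X$ and Lemma \ref{lem:basis}(ii),
\[
\sum_{s\le t}\log q(Y_s)-\log M_t^{(N)}\le\log|\mathcal B|+3|I|+2+\sum_k\log(10dA_k)\le R_N+C\rho_N .
\]
Given $n\ge n_K$, let $N$ be the least number of the form $2^iN_1$, $i\ge0$, with $N\ge n$. Then $N\le64n$, so $R_N=R_n+O(\rho_n)$ and $\rho_N=O(\rho_n)$. The weight of $M^{(N)}$ in $\widehat M$ is at least $1/(2N)$. This proves (i). Statement (ii) follows from (i) and Theorem \ref{th:class}(i).

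For (iii), let $\Pi$ be a prior, and write
\begin{equation}\label{eq:Z}
Z^q_t=\prod_{s\le t}q(Y_s),\qquad\bar Z_t=\int Z_t^q\,\Pi(\mathrm dq).
\end{equation}
Under the joint law of $q$ and the data, $\E[E/\bar Z_n]=\E^\p[E]\le1$. By Jensen's inequality,
\[
\int\big(nD(q)-\E_q[\log E]\big)\,\Pi(\mathrm dq)=I_n(\Pi)-\E\Big[\log\frac E{\bar Z_n}\Big]\ge I_n(\Pi).
\]
If $K\ge L^2$, use Proposition \ref{prop:info}(i). Otherwise, use Proposition \ref{prop:info}(ii) with $\epsilon=1$, noting that $L\Lambda\log K\le2\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:growth}]
By Lemma \ref{lem:basic}(iii), the total variation distance between $\bar q_n$ and $1$ is at least $\bar\delta_n/4$. Pinsker's inequality gives $D(\bar q_n)\ge\bar\delta_n^2/8$.

Let $\hat F_n$ be the empirical distribution function of $Y_1,\dots,Y_n$, and $\bar F_n$ the distribution function of $\bar q_n$. For fixed $y$, the process $n(\hat F_n(y)-\bar F_n(y))$ is an $(\mathcal H_n)$-martingale with increments bounded by $1$. Apply Azuma's inequality at the points $y=i/n$, and then the Borel--Cantelli lemma. Since $\hat F_n$ is increasing and $\bar F_n$ is $K$-Lipschitz, we get $\|\hat F_n-\bar F_n\|_\infty=O(\sqrt{(\log n)/n})$ almost surely.

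The density $\tilde q_n=(1-1/n)\bar q_n+1/n$ lies in $\G$. Its logarithm is continuous and increasing, with oscillation at most $\log(nK)$. Integration by parts gives
\[
\frac1n\sum_{t\le n}\log\tilde q_n(Y_t)\ge\int\bar q_n\log\tilde q_n-\log(nK)\,\|\hat F_n-\bar F_n\|_\infty\ge D(\bar q_n)-o(1)
\]
almost surely. Theorem \ref{th:main}(i) holds on every sequence, so it applies to the random density $\tilde q_n$. Finally, $\sup_t\widehat M_t/M_t^*<\infty$ almost surely by Theorem \ref{th:class}(i). This proves the bound for $M^*$.

For the converse, take $f_t$ from \eqref{eq:dom}. The process $\prod_{t\le n}f_t(Y_t)/q_{\ntp_t}(Y_t)$ is a nonnegative $\q$-martingale and is thus almost surely bounded. Using $\log x\le x-1$, the strong law for bounded martingale differences, and Lemma \ref{lem:basic}(iii), we obtain almost surely
\[
\log M_n\le\sum_{t\le n}\big(q_{\ntp_t}(Y_t)-1\big)+o(n)=\sum_{t\le n}\int q_{\ntp_t}(q_{\ntp_t}-1)+o(n)\le Kn\bar\delta_n+o(n).\qedhere
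\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:time}]
In this proof, constants may depend on $(K,q_0,\epsilon)$. Since $\tau_\alpha^*\in\mathcal T_\alpha$, it suffices to prove the upper bound for $\tau_\alpha^*$ and the lower bound for every $\tau\in\mathcal T_\alpha$. By Lemma \ref{lem:basic}(iii), the mean of $q_0$ exceeds $1/2$, and so the means of all $q\in\mathcal N$ are bounded away from $1/2$. Hence $\inf_{\mathcal N}D>0$.

\emph{Upper bound.} For sufficiently large constants $c$ and $C$, the function
\[
\bar R(x)=\frac{\log^3(x+c)}{12\pi^2}+C\log^2(x+c)\log\log(x+c)
\]
is increasing and concave on $[0,\infty)$, and Theorem \ref{th:main}(i) gives $\log Z_t^q\le\log\widehat M_t+\bar R(t)$ for all $t$ and $q$. By Theorem \ref{th:class}(i), the variable $X=\sup_{t\ge0}\log(\widehat M_t/M_t^*)\ge0$ has mean at most $1$.

Let $\sigma=\min\{\tau^*_\alpha,m\}$. Each factor of $M^*$ is at most $K$, so $M^*_\sigma\le K/\alpha$ and
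\[
\log Z^q_\sigma\le\ell+\log K+X+\bar R(\sigma).
\]
Wald's identity and Jensen's inequality give $D(q)\E_q[\sigma]\le\ell+\log K+1+\bar R(\E_q[\sigma])$. Since $\bar R(x)=o(x)$, this implies $\E_q[\sigma]=O(\ell)$ uniformly in $m$ and $q\in\mathcal N$. Substituting this bound on the right and letting $m\to\infty$ proves the upper bound.

\emph{Lower bound.} Let $\tau\in\mathcal T_\alpha$. We may assume $\sup_{q\in\mathcal N}\E_q[\tau]<\infty$. Put $n=\lfloor\ell/(2\log K)\rfloor$, and take $\Pi$ from Proposition \ref{prop:info}(ii). We work under the joint law of $q$ and the data, with the notation \eqref{eq:Z}.

The ratio $\bar Z_t/\bar Z_{t-1}$ equals $\hat q_t(Y_t)$, where $\hat q_t\in\G$ is the posterior mean given $\mathcal F_{t-1}$. By Lemma \ref{lem:basic}(i), the increments of $\log Z^q$ and $\log\bar Z$ have conditional absolute means at most $2K$, given $q$ and $\mathcal F_{t-1}$. Also, $k_t:=\int q\log(q/\hat q_t)$ lies in $[0,4K]$. As $\E[\tau]<\infty$, optional stopping gives
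\[
\E[D(q)\tau]=\E[\log Z^q_\tau]=\E[\log\bar Z_\tau]+\E\Big[\sum_{t\le\tau}k_t\Big].
\]
A change of measure gives $\E[1/\bar Z_\tau]=\p(\tau<\infty)\le\alpha$, so $\E[\log\bar Z_\tau]\ge\ell$. The event $\{\tau\le n\}$ has probability at most $K^n\alpha\le\sqrt\alpha$, and $\E[\sum_{t\le n}k_t]=I_n(\Pi)$. Therefore,
\[
\sup_{q\in\mathcal N}D(q)\E_q[\tau]\ge\ell+I_n(\Pi)-4Kn\sqrt\alpha .
\]
Since $\log n=\log\ell+O(1)$, Proposition \ref{prop:info}(ii) completes the proof.
\end{proof}

\end{document}
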